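\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dbar}{\bar{d}}
\newcommand{\Ss}{\mathcal{S}_{\mathrm{s}}}
\newcommand{\Se}{\mathcal{S}_{\mathrm{e}}}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\supp}{supp}

\title{Linear Growth of Process Dimension\\ and Ergodic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The process dimension of a stationary process is the supremum of the dimensions
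$d_n$ spanned by its predictions from pasts of length $n$. We ask what linear
growth of $d_n$ implies for the ergodic decomposition, both for processes with a
finite alphabet and for translation invariant states of spin chains with
finite-dimensional sites. If $\alpha=\liminf d_n/n$ is finite, then only a finite
number $m$ of ergodic components have infinite process dimension, all but
countably many components lie on a finite number $k$ of algebraic curves of
finite-dimensional models, and $\lceil m/2\rceil+k\le\alpha$. Equality occurs for
all $m$ and $k$. Thus Boshernitzan's bound on the number of ergodic measures of a
subshift carries over from word complexity to $d_n$, at the cost of a factor of
exactly two. The factor is forced by two distinct mixing binary processes, both
of infinite dimension, whose mixture has $d_n=n+1$.
\end{abstract}

\section{Introduction}

A complexity measure which takes the value infinity can often be refined by
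asking how fast its finite approximations diverge. The best known instance is
the word complexity $p(n)$ of a subshift, i.e.\ the number of its words of length
$n$. By the theorem of Morse and Hedlund (\cite{MH}), either $p$ is bounded or
$p(n)\ge n+1$ for all $n$. Linear growth is therefore the first case beyond the
finite one, and it is very restrictive. Boshernitzan showed in \cite{Bosh} that
an infinite minimal subshift has at most $\liminf p(n)/n$ ergodic measures. Cyr
and Kra (\cite{CK}) proved that this is sharp, and extended the bound to the
non-atomic generic measures of arbitrary subshifts. See \cite{DOP} for
refinements in the transitive case. All these results concern systems of zero
entropy.

Observable operator models (OOM) lead to a linear notion of size which is also
meaningful at positive entropy (\cite{Heller,Jaeger}), and for states of quantum
spin chains (\cite{FNW}). This is the \emph{process dimension}. L\"ohr, Szko{\l}a
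and Ay proposed it as a complexity measure in \cite{LSA}. They proved that it is
lower semi-continuous, and that it is the sum of the dimensions of the ergodic
components. Their formula describes the ergodic decomposition of a process of
finite dimension, but puts almost no restriction on it otherwise. Yet their
example of infinite dimension, the uniform mixture of all binary i.i.d.\
processes, is only barely infinite-dimensional. Its predictions from pasts of
length $n$ span a space of dimension $d_n=n+1$. The same is true of a Sturmian
process, which is ergodic and has zero entropy.

This suggests a question that seems not to have been asked: \emph{which ergodic
decompositions are compatible with linear growth of $d_n$?} The example shows
that the number of components cannot be bounded. We prove that, if
$\alpha=\liminf d_n/n$ is finite, the only source of uncountably many components
is the one seen there, namely algebraic one-parameter families of
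finite-dimensional models. If $k$ such families are needed, and $m$ components
have infinite dimension, then
\[ \lceil m/2\rceil+k\le\alpha. \]
Only stationarity and a finite alphabet, or a finite-dimensional single-site
algebra, are assumed. The factor $1/2$ has no counterpart for subshifts. It
appears because two ergodic processes of positive entropy can satisfy exactly the
same linear relations, even at the least possible growth. For classical
processes, we combine our argument with the theorem of Cyr and Kra to show that
components of zero entropy count with full weight. This determines the least
value of $\alpha$ for given numbers of curves and of infinite-dimensional
components of zero and of positive entropy.

The upper bounds build on two older ideas. One is to count invariant measures by
Kirchhoff's rule on the graph of words (for this technique, see \cite{Andrieu}).
Proposition~\ref{prop:codim} is a version of it that needs no graph. The other
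comes from ring theory, where prime affine algebras of linear growth are finite
over a one-dimensional centre (\cite{SW}). We do not use that theorem, but it is
the model for Lemma~\ref{lem:curve}.

Section~\ref{sec:classical} introduces $d_n$ for classical processes and relates
it to word complexity and causal states. In Section~\ref{sec:example} we
construct the non-ergodic process of minimal growth.
Section~\ref{sec:nc} passes to the non-commutative setting and to families of
ergodic states. The main inequality and its sharpness
(Theorems~\ref{thm:main} and~\ref{thm:sharp}) are proved in
Section~\ref{sec:main}.

\section{Dimension Growth of Classical Processes}\label{sec:classical}

Let $\Delta$ be a finite alphabet and $\sigma$ the shift on $\Delta^\N$. By a
\emph{process} we always mean a $\sigma$-invariant probability measure $P$. For
linear maps $(T_a)_{a\in\Delta}$ and a word $w=a_1\cdots a_n$, we write
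$T_w=T_{a_n}\cdots T_{a_1}$. An OOM $(V,T,v,\ell)$, with $T_a$ acting on $V$,
$v\in V$ and $\ell\in V^*$, \emph{generates} $P$ if $P([w])=\ell(T_wv)$ for all
words $w$. The canonical OOM has initial vector $P$ and the operators
$\tau_a\mu=\mu([a]\cap\sigma^{-1}(\cdot))$ on signed measures. So $\tau_wP$ is the
unnormalised prediction of the future after $w$ has been observed.

\begin{definition}
The \emph{dimension growth} and the \emph{slope} of $P$ are
\[ d_n(P)=\dim\lin\{\tau_wP : |w|\le n\},\qquad
   \alpha(P)=\liminf_{n\to\infty}\frac{d_n(P)}{n}. \]
The \emph{process dimension} is $\dim(P)=\sup_n d_n(P)$.
\end{definition}

\begin{remark}\label{rem:basic}
By stationarity, $\tau_wP=\sum_a\tau_{aw}P$. Hence $d_n(P)$ is the rank of the
Hankel matrix $(P([wu]))$, where $w\in\Delta^n$ and $u$ runs through all words.
We note some standard consequences.
\begin{enumerate}
\item $d_n$ is weak$^*$ lower semi-continuous, and subadditive under finite
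mixtures.
\item If $(V,T,v,\ell)$ generates $P$, then
$d_n(P)\le\dim\lin\{T_wv:|w|\le n\}$.
\item If $d_{n+1}(P)=d_n(P)$, the space defining $d_n(P)$ is invariant under all
$\tau_a$, and $\dim(P)=d_n(P)$. Thus $\dim(P)=\infty$ implies $d_n(P)\ge n+1$.
\end{enumerate}
\end{remark}

For a subshift $\Omega$, let $p_\Omega(n)$ be the number of its words of length
$n$.

\begin{proposition}\label{prop:words}
Let $\Omega=\supp(P)$. Then $d_n(P)\le p_\Omega(n)$, with equality if $P$ has zero
entropy.
\end{proposition}
\begin{proof}
Exactly $p_\Omega(n)$ of the measures $\tau_wP$, $w\in\Delta^n$, are non-zero. If
the entropy is zero, the first $n$ symbols are almost surely a function of the
later ones. Then these measures are mutually singular, hence linearly
independent.
\end{proof}

At zero entropy, the question of the introduction is therefore answered by the
following result, which contains Boshernitzan's bound.

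\begin{theorem}[{Cyr and Kra, \cite[Theorem~3.1]{CK}}]\label{thm:CK}
If a subshift $\Omega$ carries $c$ distinct non-atomic ergodic measures, then
$\liminf_n p_\Omega(n)/n\ge c$.
\end{theorem}

In general, linear growth of $d_n$ is a much weaker condition than linear word
complexity.

\begin{example}
The following binary processes satisfy $d_n\le n+1$.
\begin{enumerate}
\item Sturmian processes, by Proposition~\ref{prop:words}. They have infinite
dimension.
\item Stationary renewal processes. For $|w|=n$, the measure $\tau_wP$ is
determined up to a scalar by the position of the last $1$ in $w$, if there is
one.
\item Exchangeable processes. Here $\tau_wP$ depends only on the number of ones.
\item The images of all these under a memoryless channel, which multiplies the
Hankel matrix by fixed matrices from both sides.
\end{enumerate}
In the last three cases, the word complexity can be $2^n$.
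\end{example}

\begin{remark}[Causal states]\label{rem:causal}
Let $\mathfrak{C}_P$ be the support of the distribution of the causal states,
i.e.\ of the conditional laws of the future given the infinite past. By
\cite[Section~3]{LSA}, $\lin(\mathfrak{C}_P)$ and the canonical OOM space have the
same weak$^*$ closure, and hence the same marginals on the first $n$ symbols.
These marginals span the row space of $(P([uw]))_{u,\,w\in\Delta^n}$. So the
$n$-step predictions of the elements of $\mathfrak{C}_P$ span a space of
dimension $d_n(P^{\mathrm{rev}})$, where $P^{\mathrm{rev}}$ is the time reversal
of $P$.
\end{remark}

\section{Two Ergodic Components at Minimal Growth}\label{sec:example}

By Theorem~\ref{thm:CK}, a mixture of two infinite-dimensional ergodic processes
of zero entropy has slope at least $2$. The additivity of process dimension leads
one to expect the same at positive entropy. We now show that this is false.

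We use the following facts about Ornstein's distance $\dbar$
(\cite[Sections~I.9 and~IV.2]{Shields}). It is a complete metric on processes,
stronger than the weak$^*$ topology. It is not increased by letter-to-letter maps
or time reversal, and it bounds the difference of letter frequencies. The
\emph{B-processes}, i.e.\ stationary codings of i.i.d.\ processes, form a
$\dbar$-closed set containing all functions of mixing Markov chains. They are
mixing, and have positive entropy unless they are constant. Finally, mixing
Markov chains are finitely determined: ergodic processes that converge to such a
chain in distribution and in entropy converge to it in $\dbar$.

\begin{theorem}\label{thm:example}
Let $0<p<q<1$ and $\varepsilon>0$. There are distinct binary B-processes $P_1$ and
$P_2$, within $\dbar$-distance $\varepsilon$ of the i.i.d.\ processes with
parameters $p$ and $q$ respectively, such that
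\[ d_n(P_1)=d_n(P_2)=d_n\bigl(\tfrac12P_1+\tfrac12P_2\bigr)=n+1
   \qquad\text{for all } n. \]
\end{theorem}

The two processes will be limits of hidden Markov processes. For a pair
$G=(G_0,G_1)$ of real $D\times D$ matrices and $z\in\R^D$, let
\[ K_n(G,z)=\lin\{G_wz:|w|\le n\},\qquad K_{-1}(G,z)=\{0\}. \]
Given a linear form $\lambda$, we call $(G,z,\lambda)$ a \emph{flag} if
$\dim K_n(G,z)=n+1$ for $0\le n<D$, and $K_{D-2}(G,z)=\ker\lambda$. Column vectors
of ones are denoted by $\one$.

\begin{definition}
A \emph{model} of size $N$ is a pair $A=(A_0,A_1)$ of non-negative $N\times N$
matrices with $(A_0+A_1)\one=\one$, such that in both matrices the entries $(i,j)$
with $i>j+1$ vanish, while all entries $(j,j)$, $(j+1,j)$ and $(1,N)$ are
positive. We write $u_A$ for the first unit vector and $\mu_A$ for the last
coordinate functional. Two models $A,B$ are \emph{linked} if
$(A\oplus B,\one,(\mu_A,-\mu_B))$ is a flag.
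\end{definition}

Being linked is a symmetric relation. The space $K_n(A,u_A)$ is spanned by the
first $n+1$ unit vectors, so $(A,u_A,\mu_A)$ is always a flag. The stochastic
matrix $A_0+A_1$ is irreducible and aperiodic, and has a positive stationary row
vector $\pi_A$. Let $P_A$ be the process generated by $(\R^N,A,\one,\pi_A)$. It is
the time-reversed sequence of labels of the \emph{edge chain} of $A$. This is the
mixing Markov chain on triples $(i,a,j)$ which, having arrived at $i$, chooses
$(a,j)$ with probability $(A_a)_{ij}$. In particular, $P_A$ is a B-process.

For models $A,B$ of sizes $N,N'$ and $x,y>0$, define the \emph{concatenation} $C$
by
\begin{equation}\label{eq:concat}
 C_a=\begin{pmatrix}A_a&0\\0&B_a\end{pmatrix}
   +\begin{pmatrix}-x\,u_A\\ y\,u_B\end{pmatrix}(\mu_A,\,-\mu_B),\qquad a=0,1.
\end{equation}
This subtracts $x$ and $y$ from the upper right corners of $A_a$ and $B_a$, puts
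$x$ in position $(1,N+N')$, and puts $y$ in position $(N+1,N)$. Row sums do not
change. Hence $C$ is a model if $x$ and $y$ are small, which we assume from now
on.

\begin{lemma}\label{lem:link}
If $A$ and $B$ are linked, then so are $C$ and $B$.
\end{lemma}
\begin{proof}
Let $D=N+N'$, $G=A\oplus B$, $\lambda=(\mu_A,-\mu_B)$ and
$K_n=K_n(C\oplus B,\one)$. Let $\Pi\colon\R^D\to\R^{N'}$ be the projection onto the
second block, and $\delta(z,z')=\Pi z-z'$. By \eqref{eq:concat}, $C_a=G_a$ on
$\ker\lambda$, and
\begin{equation}\label{eq:delta}
 \delta(C_az,B_az')=B_a\,\delta(z,z')+y\,\lambda(z)\,u_B.
\end{equation}
Because $K_{D-2}(G,\one)=\ker\lambda$, induction gives
\[ K_n=\{(z,\Pi z):z\in K_n(G,\one)\}\qquad(0\le n\le D-1). \]
These spaces have dimension $n+1$, and $K_{D-1}=\ker\delta$. The later spaces
contain $\ker\delta$, so they are determined by their images under $\delta$. As
$\lambda(z)$ does not vanish identically on $\ker\delta$, equation
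\eqref{eq:delta} and a second induction give
\[ K_{D+j}=\delta^{-1}\bigl(K_j(B,u_B)\bigr)\qquad(-1\le j\le N'-1). \]
Since $\delta$ is onto and $(B,u_B,\mu_B)$ is a flag, this space has dimension
$D+j+1$. For $j=N'-2$, it is the kernel of $\mu_B\circ\delta=(\mu_C,-\mu_B)$.
\end{proof}

\begin{lemma}\label{lem:close}
Let $P_A\ne P_B$ and $\eta>0$. Then $x,y$ can be chosen such that
$\dbar(P_C,P_A)<\eta$ and $\dim(P_C)>\dim(P_A)$.
\end{lemma}
\begin{proof}
For $0<\theta<1$, restrict $(x,y)$ to the ray
\[ \theta\,x\,\pi_Au_A=(1-\theta)\,y\,\pi_Bu_B. \]
Then \eqref{eq:concat} shows that $\pi_C=(\theta\pi_A,(1-\theta)\pi_B)$. As
$(\theta,x,y)\to(1,0,0)$, the edge chain of $C$ converges in distribution to that
of $A$. Its entropy, $-\sum_{i,a,j}(\pi_C)_i(C_a)_{ij}\log(C_a)_{ij}$, converges to
the entropy of that chain as well. Thus the edge chains converge in $\dbar$, and
we can fix $\theta$ such that $\dbar(P_C,P_A)<\eta$ for all small $(x,y)$ on the
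ray.

With $\theta$ fixed and $(x,y)\to0$, the process $P_C$ converges weak$^*$ to
$\theta P_A+(1-\theta)P_B$. By the ergodic decomposition formula of \cite{LSA},
this limit has dimension $\dim(P_A)+\dim(P_B)$. By lower semi-continuity,
$\dim(P_C)$ is eventually at least as large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We may assume $\varepsilon<(q-p)/2$. The models $A^0=(1-p,p)$ and $B^0=(1-q,q)$ of
size one are linked, because $p\ne q$. Put $\varepsilon_0=\varepsilon$. Suppose we
have linked models $A^j,B^j$ and $\varepsilon_j>0$, such that every process within
$\dbar$-distance $\varepsilon_j$ of $P_{A^j}$ or $P_{B^j}$ has dimension greater
than $j$. We apply the two lemmas with $\eta=\varepsilon_j/2$, first to $(A^j,B^j)$
to obtain $A^{j+1}$, and then to $(B^j,A^{j+1})$ to obtain $B^{j+1}$. The new
models are linked, and their processes have dimension greater than $j+1$. Lower
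semi-continuity provides a suitable $\varepsilon_{j+1}\le\varepsilon_j/2$. The two
sequences stay within distance $\varepsilon$ of their starting points, so the two
processes are distinct whenever Lemma~\ref{lem:close} is applied.

The sequences $P_{A^j}$ and $P_{B^j}$ converge in $\dbar$ to B-processes $P_1$ and
$P_2$, which lie within $\varepsilon_j$ of the respective $j$th terms. Hence
$P_1\ne P_2$, and both have infinite dimension. For $t\in[0,1]$, the process
$tP_{A^j}+(1-t)P_{B^j}$ is generated by an OOM with operators $A^j\oplus B^j$ and
initial vector $\one$. As the models are linked, it has $d_n\le n+1$ for all $n$.
This bound passes to the limit $tP_1+(1-t)P_2$. The limit has infinite dimension
by the ergodic decomposition formula, so Remark~\ref{rem:basic} gives equality.
\end{proof}

\begin{remark}
The steps $(A,B)\mapsto(AB,B)$ and $(A,B)\mapsto(A,BA)$ are those of Rauzy's rules
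for standard Sturmian words (\cite[Chapter~2]{Lothaire}). For words, the shares of
$A$ and $B$ in $AB$ are dictated by their lengths, and this forces the two limits
to agree. For models, the share $\theta$ is a free parameter.
\end{remark}

\section{Non-Commutative Processes and Families of States}\label{sec:nc}

Let $\A$ be a finite-dimensional C*-algebra and $\A_\N$ its infinite tensor power,
with shift $\sigma(X)=1_\A\otimes X$. Let $\Ss$ be the compact metrisable set of
translation invariant states on $\A_\N$, and $\Se$ the subset of ergodic states.
Classical processes are the case $\A=\C^\Delta$.

We need two standard facts (\cite[Section~4.3]{BR}). First, every
$\varphi\in\Ss$ is the barycentre of a unique probability measure $\nu$ with
$\nu(\Se)=1$. In particular, distinct ergodic states are linearly independent. The
\emph{ergodic components} of $\varphi$ are the elements of
\[ E_\varphi=\supp(\nu)\cap\Se. \]
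Second, if $\psi\in\Se$ and $Y$ is local and self-adjoint, the averages
$Y_N=\frac1N\sum_{j<N}\sigma^j(Y)$ satisfy
\begin{equation}\label{eq:met}
 \psi\bigl((Y_N-\psi(Y))^2\bigr)\longrightarrow0.
\end{equation}

Let $F_n=\bigoplus_{j=0}^n\A^{\otimes j}$ and $F=\bigcup_nF_n$. For
$b\in\A^{\otimes j}$ and $\rho\in\A_\N^*$, put $\tau_b\rho=\rho(b\otimes\cdot\,)$, and
extend this linearly to $b\in F$. Then $\tau_{b\otimes b'}=\tau_{b'}\tau_b$. These
are the operators of the canonical NC-OOM of \cite{LSA}.

\begin{definition}
For $\varphi\in\Ss$, let $d_n(\varphi)=\dim\{\tau_b\varphi:b\in F_n\}$. As before,
$\alpha(\varphi)=\liminf_n d_n(\varphi)/n$ and $\dim(\varphi)=\sup_nd_n(\varphi)$.
\end{definition}

Thus $d_n(\varphi)$ is the operator Schmidt rank of $\varphi$ between $n$
consecutive sites and the half-chain to their right. It will be convenient to let
the operators act on many ergodic states simultaneously.

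\begin{definition}
For $S\subseteq\Se$ and $b\in F$, let $s_b$ be the function $\psi\mapsto\tau_b\psi$
on $S$. We put
\[ M_S^n=\{s_b:b\in F_n\},\qquad M_S=\bigcup_nM_S^n,\qquad d_n(S)=\dim M_S^n, \]
and $\alpha(S)=\liminf_nd_n(S)/n$.
\end{definition}

The operators $\tau_a$ act pointwise on $M_S$, and generate it from the element
$e\colon\psi\mapsto\psi$. For $S'\subseteq S$, restriction maps $M_S^n$ onto
$M_{S'}^n$. If $S$ is infinite, or contains a state of infinite dimension, then
$M_S$ is infinite-dimensional. In that case, as in Remark~\ref{rem:basic},
\begin{equation}\label{eq:MH}
 d_n(S)\ge n+1\qquad\text{for all }n.
\end{equation}

\begin{proposition}\label{prop:family}
For every $\varphi\in\Ss$ and every $n$, we have $d_n(\varphi)=d_n(E_\varphi)$.
\end{proposition}
\begin{proof}
Integration against $\nu$ maps $s_b$ to $\tau_b\varphi$. We have to show that this
map is injective. Let $X,Y^1,\dots,Y^r$ be local, with the $Y^i$ self-adjoint, and
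let $\psi\in\Se$. By stationarity, \eqref{eq:met} also holds for any fixed shift of
$Y^i_N$. Using the Cauchy--Schwarz inequality to remove one factor at a time from
the right, we obtain
\begin{equation}\label{eq:cluster}
 (\tau_b\psi)(XY^1_N\cdots Y^r_N)\longrightarrow
 (\tau_b\psi)(X)\,\psi(Y^1)\cdots\psi(Y^r).
\end{equation}
Now let $\tau_b\varphi=0$. By dominated convergence, the right-hand side of
\eqref{eq:cluster} has $\nu$-integral zero. By the Stone--Weierstrass theorem, the
products $\psi(Y^1)\cdots\psi(Y^r)$ span a dense subspace of $C(\Ss)$. Hence the
continuous function $\psi\mapsto(\tau_b\psi)(X)$ vanishes on $\supp(\nu)$. As $X$
was arbitrary, $s_b=0$ on $E_\varphi$.
\end{proof}

For $s\in M_S$, let $\ell(s)$ be the continuous function $\psi\mapsto s(\psi)(1)$.
Our arguments rest on comparing two spaces of functions on $S$:
\[ H_S=\ell(M_S),\qquad Z_S=\{f\colon S\to\C \mid fe\in M_S\}. \]
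The first consists of the expectation values of local observables. By linear
independence, its restriction to any finite $S'\subseteq S$ is all of $\C^{S'}$. The
second consists of those reweightings of the states in $S$ that can be produced
by an operator $\tau_b$. Let $U=\tau_{1_\A}$. Then $UM_S^n\subseteq M_S^{n+1}$ and
$\ell\circ U=\ell$.

\begin{lemma}\label{lem:Z}
\begin{enumerate}
\item For every $f\in Z_S$ there is $r\ge1$ with $fM_S^n\subseteq M_S^{n+r}$ for all
$n$. Hence $Z_S$ is a unital algebra, and $M_S$ and $H_S\supseteq Z_S$ are modules
over it.
\item The space of fixed vectors of $U$ in $M_S$ is $Z_Se$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. If $fe=s_b$ with $b\in F_r$, then $fs_{b'}=\tau_{b'}(fe)=s_{b\otimes b'}$. The rest
follows from $\ell(fs)=f\ell(s)$ and $\ell(e)=1$.

2. By stationarity, $U(fe)=fe$. Conversely, let $Us=s$ and let $Y$ be local and
self-adjoint. Then $s(\psi)(Y)=s(\psi)(Y_N)$, and by \eqref{eq:cluster} this tends
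to $\ell(s)(\psi)\,\psi(Y)$. Thus $s=\ell(s)e$.
\end{proof}

\begin{proposition}\label{prop:codim}
For every $S\subseteq\Se$, we have $\dim(H_S/Z_S)\le\alpha(S)$.
\end{proposition}
\begin{proof}
Let $W^n$ be the kernel of $U-1$ on $M_S^n$. The map $\ell$ vanishes on
$(U-1)M_S^n$, and it is injective on $W^n\subseteq Z_Se$. Hence the sum
\[ (U-1)M_S^n+W^n\subseteq M_S^{n+1} \]
is direct, and has dimension $d_n(S)$. It is mapped into $Z_S$ by $\ell$. Therefore
the image of $M_S^{n+1}$ in $H_S/Z_S$ has dimension at most $d_{n+1}(S)-d_n(S)$.
These images increase to $H_S/Z_S$, so
\[ \dim(H_S/Z_S)\le\liminf_n\bigl(d_{n+1}(S)-d_n(S)\bigr)\le\alpha(S).\qedhere \]
\end{proof}

Call two states in $S$ \emph{equivalent} if no function in $Z_S$ separates them. On
$c$ equivalent states, $H_S$ restricts to $\C^c$ and $Z_S$ to the constants. This
gives the following.

\begin{corollary}\label{cor:classes}
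Every equivalence class in $S$ has at most $\alpha(S)+1$ elements.
\end{corollary}

\section{Ergodic Decomposition under Linear Growth}\label{sec:main}

We first make precise what we mean by an algebraic one-parameter family.

\begin{definition}
Let $\Gamma$ be an irreducible affine algebraic curve over $\C$, and $r\in\N$. Let a
linear map $T^x\colon\A\to\C^{r\times r}$, a vector $v^x\in\C^r$ and a linear form
$\ell^x$ on $\C^r$ depend polynomially on $x\in\Gamma$. The set of all $\psi\in\Ss$
for which there is an $x\in\Gamma$ with
\[ \psi(a_1\otimes\cdots\otimes a_n)=\ell^x\,T^x_{a_n}\cdots T^x_{a_1}v^x
   \qquad(n\in\N,\ a_i\in\A) \]
is called an \emph{algebraic curve of states}.
\end{definition}

All states on such a curve have process dimension at most $r$. For
$\varphi\in\Ss$, let $m(\varphi)$ be the number of ergodic components of infinite
process dimension. Let $k(\varphi)$ be the least number of algebraic curves of
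states that together contain all but countably many ergodic components. A priori,
both numbers may be infinite. In the classical case, we write $m=m_0+m_+$, where
$m_0$ counts the infinite-dimensional components of zero entropy and $m_+$ those of
positive entropy.

\begin{theorem}\label{thm:main}
Let $\varphi\in\Ss$ have finite slope. Then $m(\varphi)$ and $k(\varphi)$ are
finite, and
\[ \Bigl\lceil\frac{m(\varphi)}2\Bigr\rceil+k(\varphi)\le\alpha(\varphi). \]
For a classical process $P$ of finite slope, moreover,
\[ m_0(P)+\Bigl\lceil\frac{m_+(P)}2\Bigr\rceil+k(P)\le\alpha(P). \]
\end{theorem}

Two lemmas prepare the proof. The first deals with the components of infinite
dimension, and the second produces the curves.

\begin{lemma}\label{lem:finite}
Let $S$ be a finite set of $m$ ergodic states of infinite dimension. Then
$\alpha(S)\ge\lceil m/2\rceil$. If they are classical, with $m_0$ of zero and $m_+$
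of positive entropy, then $\alpha(S)\ge m_0+\lceil m_+/2\rceil$.
\end{lemma}
\begin{proof}
\emph{Reduction to blocks.} As a unital subalgebra of $\C^S$, the algebra $Z_S$
consists of the functions that are constant on the blocks of a partition of $S$.
Multiplying by the indicator functions $1_C$ of the blocks, and using
Lemma~\ref{lem:Z}, we find $r$ with $d_{n+r}(S)\ge\sum_Cd_n(C)$ for all $n$. Thus
$\alpha(S)\ge\sum_C\alpha(C)$, and it suffices to prove the claims for a block $C$.

The algebra $Z_C$ contains only constants. Indeed, let $f\in Z_C$, and let
$s\in M_S$ restrict to $fe$ on $C$. Then $1_Cs\in M_S$, so the extension of $f$ by
zero belongs to $Z_S$.

\emph{General case.} Let $c=|C|$. Then $\dim(H_C/Z_C)=c-1$. By
Proposition~\ref{prop:codim} and \eqref{eq:MH},
\[ \alpha(C)\ge\max(1,c-1)\ge\lceil c/2\rceil. \]

\emph{Classical case.} Split $C$ into $C_0$ and $C_+$ according to entropy. We may
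assume $C_0\ne\emptyset$ and $\alpha(C)<\infty$, and we show that then
$\alpha(C)\ge|C_0|+|C_+|$. Let $\Omega$ be the union of the supports of the measures
in $C_0$. Propositions~\ref{prop:words} and~\ref{prop:family}, applied to the
average of these measures, give $d_n(C_0)=p_\Omega(n)$. The measures are non-atomic,
since an ergodic measure with an atom is periodic and has finite dimension. So
$\alpha(C_0)\ge|C_0|$ by Theorem~\ref{thm:CK}. Moreover, $\Omega$ has zero
topological entropy because $\alpha(C_0)<\infty$. Hence $\psi(\Omega)=0$ for all
$\psi\in C_+$.

Let $J$ be the kernel of the restriction $M_C\to M_{C_0}$, and $J^n=J\cap M_C^n$. We
claim that $\ell$ maps $J$ onto $\C^{C_+}$. If the word $w$ does not occur in
$\Omega$, then $s_w\in J$ and $\ell(s_w)(\psi)=\psi([w])$. Suppose a linear
combination of the measures in $C_+$ vanishes on all these cylinders. For every
word $u$, the set $[u]\setminus\Omega$ is a countable disjoint union of such
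cylinders. So the combination vanishes on every $[u]$, and its coefficients are
zero. This proves the claim.

The space $J$ is invariant under $U$. The fixed vectors of $U$ are the multiples of
$e$, and $e\notin J$, so $U-1$ is injective on $J$. Since $\ell$ vanishes on
$(U-1)J^n\subseteq J^{n+1}$, the claim gives $\dim J^{n+1}\ge\dim J^n+|C_+|$ for all
large $n$. Together with $d_n(C)=d_n(C_0)+\dim J^n$, this yields
$\alpha(C)\ge|C_0|+|C_+|$.
\end{proof}

\begin{lemma}\label{lem:curve}
Let $S\subseteq\Se$ have finite slope. Let $S_0\subseteq S$ be an infinite subset
such that the algebra $R$ of restrictions of $Z_S$ to $S_0$ is an integral domain.
Then one algebraic curve of states contains all but finitely many elements of
$S_0$.
\end{lemma}
\begin{proof}
Write $M=M_{S_0}$ and $H=H_{S_0}$. Both are $R$-modules, and $H/R$ is
finite-dimensional by Proposition~\ref{prop:codim}. By
Corollary~\ref{cor:classes}, there is a non-constant $t\in R$. It is transcendental
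over $\C$, because $R$ is a domain.

\emph{Step 1: $M$ has finite rank over $\C[t]$.} Choose $h\ge1$ with
$tM^n\subseteq M^{n+h}$ for all $n$. Let $s_1,\dots,s_r\in M^{n_0}$ be independent
over $\C[t]$. Then the elements $t^is_j$, $0\le i\le N$, lie in $M^{n_0+Nh}$ and are
independent over $\C$. Hence $d_n(S)\ge d_n(S_0)\ge r(n-n_0)/h$ for $n\ge n_0$, and
$r\le h\,\alpha(S)$. In particular, $R\cong Re$ has finite rank over $\C[t]$.

\emph{Step 2: every non-zero $g\in R$ has finitely many zeros.} First let
$\psi_1,\dots,\psi_N\in S_0$ be pairwise inequivalent, with $t(\psi_j)=c$ for all
$j$. Choose $g_i\in R$ with $g_i(\psi_j)=\delta_{ij}$. Suppose there is a non-trivial
relation $\sum_ip_i(t)g_i=0$ with polynomials $p_i$. As $R$ is a domain, we can
cancel powers of $t-c$ until some $p_j(c)\ne0$. Evaluation at $\psi_j$ gives a
contradiction. So $N$ is bounded by Step~1, and by Corollary~\ref{cor:classes} all
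fibres of $t$ are finite.

Again by Step~1, there is a non-trivial relation $\sum_ip_i(t)g^i=0$. After
cancelling a power of $g$, we have $p_0\ne0$. The zeros of $g$ then lie in the finite
set $\{p_0(t)=0\}$.

\emph{Step 3: the curve.} Extend $s_1=e$ to a maximal $R$-independent family
$s_1,\dots,s_r$ in $M$. It is finite by Step~1. By maximality, and because $\A$ is
finite-dimensional, there is a non-zero $g\in R$ with
\[ g\,\tau_as_j\in Rs_1+\dots+Rs_r\qquad(a\in\A,\ 1\le j\le r). \]
Some non-zero polynomial in $t$ annihilates the finite-dimensional space $H/R$.
Multiplying $g$ by it, we also achieve $gH\subseteq R$. Thus, on the set $\{g\ne0\}$,
\[ \tau_as_j=\sum_iT_{ij}(a)\,s_i,\qquad \ell(s_j)=\ell_j, \]
with $T_{ij}(a),\ell_j\in R[1/g]$, and with $T_{ij}$ chosen linear in $a$. The
subalgebra of $R[1/g]$ generated by $t$ and these coefficients is a finitely
generated domain. By Step~1, its transcendence degree is one. Hence it is the
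coordinate ring of an irreducible affine curve $\Gamma$. Evaluation at any
$\psi\in S_0$ with $g(\psi)\ne0$ is a character of this ring, i.e.\ a point
$x\in\Gamma$. With $v$ the first unit vector of $\C^r$, we obtain
\[ \psi(a_1\otimes\cdots\otimes a_n)=\ell(\tau_{a_n}\cdots\tau_{a_1}e)(\psi)
   =\ell^x\,T^x_{a_n}\cdots T^x_{a_1}v. \]
By Step~2, only finitely many $\psi\in S_0$ have been left out.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=E_\varphi$, so that $\alpha(S)=\alpha(\varphi)$ by
Proposition~\ref{prop:family}. Let $S^*$ be the set of those points of $S$ all of
whose neighbourhoods in $S$ are uncountable. Since $S$ is second countable,
$S\setminus S^*$ is countable, and every non-empty open subset of $S^*$ is
uncountable. Call $f_1,\dots,f_j\in Z_S$ a \emph{disjoint family} if the sets
\[ O_i=\{\psi\in S^*:f_i(\psi)\ne0\} \]
are non-empty and pairwise disjoint. We allow $j=0$.

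\emph{1. Each member of a disjoint family adds one to the slope.} We show that, for
every finite $S'\subseteq S$,
\begin{equation}\label{eq:add}
 j+\alpha(S')\le\alpha(S).
\end{equation}
As $O_i$ is infinite and equivalence classes are finite, some $\psi_i\in O_i$ is
equivalent to no element of $S'$. Multiply $f_i$ by a function in $Z_S$ that vanishes
on $S'$ but not at $\psi_i$. This gives a disjoint family again, so we may assume
that all $f_i$ vanish on $S'$. Choose $r$ with $f_iM_S^n\subseteq M_S^{n+r}$ for all
$i$ and $n$. The spaces $f_iM_S^n$ lie in the kernel of the restriction to $S'$. Their
restrictions to $S^*$ are supported on the disjoint sets $O_i$, and have dimension
$d_n(O_i)\ge n+1$ by \eqref{eq:MH}. Hence
\[ d_{n+r}(S)\ge d_{n+r}(S')+j(n+1), \]
which proves \eqref{eq:add}.

\emph{2. A longest disjoint family gives the curves.} By \eqref{eq:add}, there is a
disjoint family of maximal length $j$. Let $I_i$ be the ideal of functions in $Z_S$
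that vanish on $O_i$. It is prime: if $gg'\in I_i$ and $g,g'\notin I_i$, we could
replace $f_i$ by $f_ig$ and $f_ig'$ and obtain a longer family. Let
$S_i\supseteq O_i$ be the set of common zeros of $I_i$ in $S^*$. The algebra of
restrictions of $Z_S$ to $S_i$ is $Z_S/I_i$, so Lemma~\ref{lem:curve} applies to
$S_i$.

The sets $S_i$ cover $S^*$. Otherwise there would be $\psi\in S^*$ and $g_i\in I_i$
with $g_i(\psi)\ne0$ for all $i$, and the product $g_1\cdots g_j$ would extend the
family. Hence $j$ curves contain all but countably many elements of $S$, i.e.\
$k(\varphi)\le j$.

\emph{3. Conclusion.} We now have $k(\varphi)+\alpha(S')\le\alpha(\varphi)$ for every
finite set $S'$ of components of infinite dimension. By Lemma~\ref{lem:finite}, the
size of $S'$ is bounded. So we can take for $S'$ the set of all such components, and
Lemma~\ref{lem:finite} gives both inequalities.
\end{proof}

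If the ergodic decomposition has no atoms, the countable exceptional set is
negligible. We obtain a statement of de Finetti type, with a rank condition in place
of a symmetry.

\begin{corollary}
Let $\varphi\in\Ss$ have finite slope and a non-atomic ergodic decomposition $\nu$.
Then $\nu$ is concentrated on at most $\alpha(\varphi)$ algebraic curves of states.
In particular, $\varphi$ is a mixture of ergodic states of uniformly bounded process
dimension.
\end{corollary}

\begin{remark}
The numbers $m_0$, $m_+$ and $k$ do not change under time reversal, which amounts to
transposing the models. By Remark~\ref{rem:causal}, the classical inequality
therefore also holds if $d_n(P)$ is replaced by the dimension spanned by the $n$-step
predictions of the causal states.
\end{remark}

Both inequalities of Theorem~\ref{thm:main} are optimal for every value of the
parameters.

\begin{theorem}\label{thm:sharp}
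For all integers $m_0,m_+,k\ge0$, there is a process $P$ on three letters with
$m_0(P)=m_0$, $m_+(P)=m_+$, $k(P)=k$ and
\[ \lim_{n\to\infty}\frac{d_n(P)}n=m_0+\Bigl\lceil\frac{m_+}2\Bigr\rceil+k. \]
\end{theorem}
\begin{proof}
If all three numbers vanish, take an i.i.d.\ process. Otherwise, let $P$ be the
average of the following $m_0+\lceil m_+/2\rceil+k$ processes.
\begin{enumerate}
\item $m_0$ distinct Sturmian processes.
\item $\lfloor m_+/2\rfloor$ mixtures $\frac12P_1+\frac12P_2$ from
Theorem~\ref{thm:example} and, if $m_+$ is odd, one single process $P_1$. We choose
the parameters such that all $m_+$ components have different letter frequencies.
Being non-constant B-processes, they have positive entropy.
\item For each of $k$ non-degenerate segments in the simplex of distributions on
$\{0,1,2\}$, lying on distinct lines, the uniform mixture of the corresponding
i.i.d.\ processes.
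\end{enumerate}
Each of these has $d_n\le n+1$. In the third case, this is because the probability of
a word of length $n$ is a polynomial of degree at most $n$ along the segment. By
subadditivity, $d_n(P)\le(m_0+\lceil m_+/2\rceil+k)(n+1)$.

By construction, $m_0(P)=m_0$, $m_+(P)=m_+$ and $k(P)\le k$. On an algebraic curve of
states, the one-site marginal is given by a polynomial map $\Gamma\to\C^3$. If
infinitely many points of $\Gamma$ are mapped into a complex line, then all are,
because $\Gamma$ is irreducible. Two distinct lines share at most one point, so a
curve can contain infinitely many states from at most one of our segments. Hence
$k(P)=k$, and Theorem~\ref{thm:main} gives the matching lower bound on $d_n(P)/n$.
\end{proof}

Finally, neither the countable exceptional set nor the assumption of finite slope can
be removed.

\begin{example}
\begin{enumerate}
\item Mix the periodic processes with periods $0^{2^j-1}1$, $j\ge1$, with positive
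weights. At most $n+1$ words of length $n$ contain fewer than two ones, and at most
$\sum_{2^j<n}2^j\le2n$ others occur. So $d_n\le3n+1$. The $j$th process has dimension
$2^j$ by Proposition~\ref{prop:words}. Thus any finite number of curves misses
infinitely many components.
\item Let $(q_n)$ be natural numbers with $q_n/n\to\infty$, and without loss of
generality $q_n\le n^2$. By \cite[Theorem~1.1]{CK2}, there is a minimal subshift
$\Omega$ with uncountably many ergodic measures and $\liminf_np_\Omega(n)/q_n=0$. By
Proposition~\ref{prop:words}, these measures have infinite dimension. A mixture $P$ of
a dense sequence of them, with positive weights, has all of them as ergodic
components, and satisfies $\liminf_nd_n(P)/q_n=0$.
\end{enumerate}
\end{example}

\end{document}
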